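\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathsf E}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\om}{\omega}
\newcommand{\sg}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\step}[1]{\medskip\noindent{\it #1}\ }
\newenvironment{stmt}[1]{\begin{itemize}\item[~]{\bf #1:}\ }{\end{itemize}}

\begin{document}

\hfill Claude. Autonomous unpublished manuscript

\begin{center}
\vspace{18pt}
{\Large\bf Universal spectral correlators for an arbitrary support}

\vspace{24pt}
{\bf Abstract}
\end{center}

\noindent
We consider the Hermitian one-matrix model with a continuous potential and a
Bernstein--Markov reference measure on a compact real set of positive capacity.
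The potential is taken to be random, with a law that is continuous in total
variation under a shift of each polynomial coupling. The randomness may be
arbitrarily small. We prove that the connected resolvent correlators then
converge in distribution as $N\to\infty$, and that the limit law depends only on
the support of the spectral density. No condition is imposed on this support,
which may be a Cantor set of zero length. The law is given by determinants of
harmonic measures. Its mean extends the two-point function of Ambj\o rn and
Akemann.

\section{The theorems}

The correlations between the eigenvalues of a large random matrix are much less
sensitive to the ensemble than their density is. We study this in the following
setting. Let $Y\subset[-1,1]$ be a compact set of positive logarithmic capacity,
$m$ a finite positive measure on $Y$, and $V$ a real continuous function on $Y$.
The eigenvalues of the $N\times N$ Hermitian matrix $\phi$ have the law
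\begin{equation}\label{model}
\frac1Z\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^N e^{-NV(\lambda_i)}\,m(d\lambda_i).
\end{equation}
We assume throughout that $m$ has the Bernstein--Markov property: uniformly over
polynomials $Q$ of degree at most $n$,
\begin{equation}\label{BM}
\max_Y|Q|^2\le e^{o(n)}\int|Q|^2\,dm .
\end{equation}
Lebesgue measure on an interval and the Cantor--Lebesgue measure are examples
\cite[Chapters 3 and 4]{StT}. The spectral density converges to the probability
measure $\mu_V$ on $Y$ which minimizes
$\int V d\mu-\iint\log|x-y|\,d\mu\,d\mu$. We write $K(V)$ for its support. For
$n\ge2$ and non-real $z_i$, the connected correlators are the joint cumulants
\begin{equation}\label{corr}
G_N(z_1,\dots,z_n)=\Big\la\tr\frac1{z_1-\phi}\cdots\tr\frac1{z_n-\phi}\Big\ra_{\rm conn}.
\end{equation}
No power of $N$ is attached to them.

When the support is one interval, the limit of $G_N(z_1,z_2)$ was found in
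\cite{AJM,BZ} to depend only on its endpoints. A proof for regular potentials is
in \cite{Jo}. Ambj\o rn and Akemann \cite{AA,Ak} solved the loop equation for any
finite number of cuts, and proposed that the support alone determines the
universality class. It was later understood that with several cuts the
correlators oscillate with $N$ \cite{DKMVZ,BDE,Pa}:

\begin{stmt}{Theorem 1 (known)}
For Lebesgue measure on $\R$ and a confining, real analytic, off-critical
potential with $s$ cuts, $G_N(z_1,z_2)$ equals, up to $o(1)$, an explicit
function of the support and of the $s-1$ independent filling fractions,
multiplied by $N$ and taken modulo 1.
\end{stmt}

\noindent
See \cite{Sh,BG} for other Dyson indices, and \cite{BLS} for smooth and critical
potentials with finitely many cuts. Theorem 1 suggests that the proposal of
\cite{AA} should be read as a statement about the {\it distribution} of the
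oscillating correlators.

Beyond finitely many cuts, the closest results concern orthogonal polynomials for
a fixed weight, that is $V=0$. The theory of Sodin, Peherstorfer, Volberg and
Yuditskii \cite{SY,PY,VY} uses an infinite dimensional Abel map. It requires
Widom's condition, and hence a support of positive length. Remling's theorem
\cite{Re} also gives information only on sets of positive length. For zero length
there are solvable examples built by iterating polynomials \cite{BBM}. For the
middle-third Cantor set we know only of numerical work and conjectures
\cite{Ma,KS}.

We prove the distributional form of the proposal for every support. The
distribution comes from a small uncertainty in the couplings. Call a random
element $V$ of $C(Y)$ {\it diffuse} if, for each $k\ge1$, the law of $V+tx^k$
tends to the law of $V$ in total variation as $t\to0$. The basic example is
\begin{equation}\label{diffuse}
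V(x)=V_0(x)+\sum_{k\ge1}g_kx^k ,
\end{equation}
where $V_0$ is any continuous function and the $g_k$ are independent, have
densities, and satisfy $\sum|g_k|<\infty$. They may be as small as one likes.

We now describe the limit. Call a non-empty compact set $K\subset[-1,1]$ a
{\it support} if every open interval which meets $K$ does so in a set of positive
capacity. Each $K(V)$ is a support, since $\mu_V$ has finite energy. Let
$g(z,w)$ and $\om_z$ be the Green function and the harmonic measure of
$\Omega=\overline\C\setminus K$, with $g(z,w)\sim-\log|z-w|$ on the diagonal. Let
$I_j=(\alpha_j,\beta_j)$ be the gaps, that is the bounded components of
$\R\setminus K$. Put $\om_k(z)=\om_z([\beta_k,\infty))$ for $z\in\Omega$, and
$\om_k=1_{[\beta_k,\infty)}$ on $K$. For $\psi\in C^1(\overline{I_j})$ write
\[
\int_{\overline{I_j}}\psi\,d\om_k
=\psi(\beta_j)\om_k(\beta_j)-\psi(\alpha_j)\om_k(\alpha_j)-\int_{I_j}\psi'\om_k\,dx .
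\]
Choose random points $x_j\in\overline{I_j}$ such that, for every finite set $S$
of gaps,
\begin{equation}\label{det}
\EE_K\prod_{j\in S}\psi_j(x_j)
=\det\Big[\int_{\overline{I_j}}\psi_j\,d\om_k\Big]_{k,j\in S}.
\end{equation}
Independently, choose independent fair signs $\sg_j$. For the sets treated in
\cite{SY,VY}, this is the law that corresponds to Haar measure under the Abel
map. Define a function $R$, a real number $\gamma$ and a positive measure $\rho$
by
\begin{equation}\label{R}
R(z)=\frac{1}{z-\min K}\exp\Big(\frac12\int_K\frac{dt}{z-t}\Big)\prod_j\frac{z-x_j}{z-\beta_j},
\qquad \frac1{R(z)}=z-\gamma-\int\frac{\rho(dt)}{z-t}.
\end{equation}
Outside $K$, the measure $\rho$ consists of an atom at each $x_j$ which lies in
its open gap. Write $\rho=\rho_++\rho_-$, giving this atom to $\rho_{\sg_j}$ and
dividing $\rho|_K$ equally. Set
\begin{equation}\label{pq}
p(z)=\int\frac{\rho_+(dt)}{z-t},\qquad q(z)=\int\frac{\rho_-(dt)}{z-t},\qquad
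\text{so that}\quad R=\frac1{z-\gamma-p-q}.
\end{equation}
With the notation $f[z,w]=(f(z)-f(w))/(z-w)$, the limiting correlators are
\begin{equation}\label{G}
\begin{split}
G(z_1,z_2)&=-R(z_1)R(z_2)\,q[z_1,z_2]\,\big(1-p[z_1,z_2]\big),\\
G(z_1,\dots,z_n)&=X_{z_n}\cdots X_{z_3}\,G(z_1,z_2),
\end{split}
\end{equation}
where $X_w$ is the derivation given by
\begin{equation}\label{X}
\begin{split}
X_w\,p(z)&=-p[w,z]-R(w)\big(p(z)+(w-z)\,p[w,z]^2\big),\\
X_w\,q(z)&=\phantom{-}q[w,z]+R(w)\big(q(z)+(w-z)\,q[w,z]^2\big),\\
X_w\log R(z)&=R(w)\big(q[w,z]-p[w,z]\big).
\end{split}
\end{equation}
Below, $\E$ is the average over $V$, and $\Phi(G)$ is any continuous function of
finitely many of the numbers $G(z_1,\dots,z_n)$, with $n\ge2$ and $z_i\notin\R$.

\begin{stmt}{Theorem 2}
Formula (\ref{det}) defines a probability law for every support $K$. If $m$
satisfies (\ref{BM}) and $V$ is diffuse, then for every bounded measurable
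function $\chi$ of the potential
\[
\lim_{N\to\infty}\E\big[\chi(V)\,\Phi(G_N)\big]=\E\big[\chi(V)\,\EE_{K(V)}\Phi(G)\big].
\]
\end{stmt}

\noindent
Thus the limit law depends on the potential and on the reference measure only
through $K(V)$. Because $\chi$ is arbitrary, the same law is seen in every set
of potentials of positive probability. Its mean is simple.

\begin{stmt}{Theorem 3}
For every support $K$,
\begin{equation}\label{mean}
\EE_K\,G(z,w)=-\frac1{(z-w)^2}-2\,\partial_z\partial_w\,g(z,w),
\end{equation}
and $\EE_K\,G(z_1,\dots,z_n)=0$ for $n\ge3$.
\end{stmt}

\noindent
The law can also be observed by drawing the potential once and letting $N$ vary.

\begin{stmt}{Theorem 4}
If $m$ satisfies (\ref{BM}) and $V$ is diffuse, then as $T\to\infty$
\[
\frac1{\log T}\sum_{N\le T}\frac{\Phi(G_N)}N\ \longrightarrow\ \EE_{K(V)}\Phi(G)
\qquad\text{in probability.}
\]
\end{stmt}

If $K$ is an interval there are no gaps, and the limit is deterministic. For
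$K=[-a,-b]\cup[b,a]$ there is one point $x\in[-b,b]$, with density proportional
to $((a^2-x^2)(b^2-x^2))^{-1/2}$, and one sign $\sg$. The limiting variance of
$\tr\phi$ is
\[
\rho_-(\R)=\tfrac14\big(\sqrt{a^2-x^2}-\sg\sqrt{b^2-x^2}\big)^2 .
\]
By Landen's transformation its mean is $\frac14(a+b)^2\,{\rm E}(k)/{\rm K}(k)$,
where ${\rm E},{\rm K}$ are the complete elliptic integrals and
$k=2\sqrt{ab}/(a+b)$. This is exactly the constant in the two-cut formula of
\cite{AA}. For any finite number of cuts, (\ref{mean}) is the linear response of
the equilibrium measure, which is the quantity computed there.

Every support $K$ occurs in Theorem 2. Take $Y=K$, and take (\ref{diffuse}) with
$V_0=0$ and $\sum k2^k|g_k|<1$. The probability measure
\begin{equation}\label{example}
\int_0^{2\pi}\om_{2e^{i\theta}}\Big(1-\sum_k k2^kg_k\cos k\theta\Big)\frac{d\theta}{2\pi}
\end{equation}
satisfies the Euler--Lagrange equation quasi-everywhere on $K$, so it is $\mu_V$.
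It is comparable to $\om_\infty$, so $K(V)=K$. For the middle-third Cantor set,
$m$ can be the Cantor--Lebesgue measure. For general $K$ one obtains (\ref{BM})
from Lagrange interpolation, by putting mass $n^{-3}$ at each of $n+1$ Fekete
points, for every $n$.

Cantor supports also arise with Lebesgue measure. A two-sided Brownian motion $V$
on $[-1,1]$ is diffuse, by the Cameron--Martin theorem. On no interval does it
coincide with a logarithmic potential, since the latter has $L^1$ modulus of
continuity $O(h\log\frac1h)$. Hence $K(V)$ is almost surely a Cantor set.

\section{Proofs}

The operator $X_w$ is the loop insertion operator of \cite{AA}, divided by $N$.
Any limit law of the correlators must therefore be invariant under it. We show
that invariance, together with one consequence of the leading order potential
theory, has only one solution.

\subsection{Identities at finite $N$}

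Fix $N\ge1$ and a weight, by which we mean a finite positive measure on $[-1,1]$
with infinite support. Let $P_n$ be its monic orthogonal polynomials, $h_n$ their
squared norms, and $C_n(z)$ the integral of $P_n(x)/(z-x)$. Split the $L^2$ space
into the polynomials of degree less than $N$, the line spanned by $P_N$, and the
rest. By the three-term recurrence and the spectral theorem it becomes
$L^2(\rho_-)\oplus\C\oplus L^2(\rho_+)$, and multiplication by $x$ becomes
\begin{equation}\label{J}
J(f_-,f_0,f_+)=\Big(tf_-+f_0,\ \int f_-d\rho_-+\gamma f_0+\int f_+d\rho_+,\ tf_++f_0\Big).
\end{equation}
We call $s=(\gamma,\rho_+,\rho_-)$ the {\it state}, and define $p,q,R$ from it by
(\ref{pq}). The usual continued fraction formulas \cite{Te} read
\[
R=\frac{P_NC_N}{h_N},\qquad p=\frac{C_{N+1}}{C_N},\qquad
q=\frac{h_NP_{N-1}}{h_{N-1}P_N}=z-\gamma-\frac{P_{N+1}}{P_N}.
\]
With $u_z=(\frac1{z-t},1,\frac1{z-t})$, block inversion gives
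\begin{equation}\label{block}
(z-J)^{-1}=\Big(\frac1{z-t}\oplus0\oplus\frac1{z-t}\Big)+R(z)\,u_zu_z^T .
\end{equation}

The eigenvalues form the determinantal process of the projection $\Pi$ on
$L^2(\rho_-)$. Their two-point correlator is therefore
$\tr\Pi(z_1-J)^{-1}(1-\Pi)(z_2-J)^{-1}\Pi$. By (\ref{block}) this is the first
line of (\ref{G}).

Let $X_w$ be the derivative at $\ep=0$ when the weight is multiplied by
$e^{\ep/(w-x)}$, extended by linearity to complex $w\notin[-1,1]$. The second
line of (\ref{G}) is then the definition of cumulants. To obtain (\ref{X}), note
that
\[
X_wP_n(x)+\frac{P_n(x)}{w-x}
=\frac{P_n(w)}{h_{n-1}}\,\frac{C_{n-1}(w)P_n(x)-C_n(w)P_{n-1}(x)}{w-x}.
\]
Indeed, both sides are orthogonal to the polynomials of degree less than $n$, and
their difference is such a polynomial because $P_nC_{n-1}-P_{n-1}C_n=h_{n-1}$.
Use this identity and its integral against $1/(z-x)$, for $n=N$ and $n=N+1$. The
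result is
\begin{align*}
\frac{X_wP_N(z)}{P_N(z)}&=R(w)\,q[w,z],&
\frac{X_wP_{N+1}(z)}{P_N(z)}&=-R(w)p(w)\big(1-q[w,z]\big),\\
\frac{X_wC_N(z)}{C_N(z)}&=R(w)\big(1-p[w,z]\big),&
\frac{X_wC_{N+1}(z)}{C_N(z)}&=-\big(1+R(w)p(w)\big)p[w,z].
\end{align*}
Also $X_w\log h_N=R(w)$. These give the first and third lines of (\ref{X}). The
third line at $z\to\infty$ gives $X_w\gamma=R(w)(p(w)-q(w))$, and the second line
follows. Thus (\ref{G}) holds exactly at finite $N$, and it remains to find the
limit law of the state.

For non-real $z$ put
\[
v_z=\Big(0,1,\frac1{z-t}\Big),\qquad
\Lambda_z=\log\|v_z\|^2=\log\Big(1+\int\frac{\rho_+(dt)}{|z-t|^2}\Big).
\]
Let $\nu_z$ be the spectral measure of $J$ in the unit vector $v_z/\|v_z\|$. The
first component of $(J-z)v_z$ is the constant $1$, so
\begin{equation}\label{moment}
\rho_-(\R)\,e^{-\Lambda_z}\le\int|t-z|^2\,\nu_z(dt).
\end{equation}
By (\ref{J}), the function $(1-\Pi)(z-x)^{-1}$ equals $C_N(z)h_N^{-1/2}v_z$.
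Therefore
\begin{equation}\label{D}
D_N(z):=\min_{\deg Q<N}\Big\|\frac1{z-x}-Q\Big\|^2=\frac{|C_N(z)|^2}{h_N}\,e^{\Lambda_z}.
\end{equation}
When the weight is multiplied by $e^{\ep f}$, the variation of the minimizer does
not contribute at first order. So the derivative of $\log D_N(z)$ is
$\int f\,d\nu_z$. Taking $f=1/(w-x)$ gives
\begin{equation}\label{Lambda}
X_w\Lambda_z=\int\frac{\nu_z(dt)}{w-t}-A(z,w)-A(\bar z,w),\qquad
A(z,w)=R(w)\big(\tfrac12-p[w,z]\big).
\end{equation}
Finally, (\ref{block}) shows that the mean of $\tr(z-\phi)^{-1}$ is
$P_N'/P_N-Rq'=R'/R-Rq'-C_N'/C_N$. Applying $X_w$ gives
\begin{equation}\label{GA}
G(z,w)=-\partial_zA(z,w)+X_w\big(R'/R-Rq'\big)(z).
\end{equation}

\subsection{Reduction to a uniqueness statement}

Let ${\cal X}$ be the weak closure of the set of all states. It is compact and
metrizable. The operator $J$ and the measures $\nu_z$ are defined for each point
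of ${\cal X}$, and $\nu_z$ is continuous on ${\cal X}$ by (\ref{block}). The
correlators (\ref{G}) are continuous too: they are polynomials in the $R(z_i)$
and in divided differences of $p$ and $q$. The relations (\ref{moment}),
(\ref{Lambda}) and (\ref{GA}) hold on all of ${\cal X}$.

Since $R$ is the Stieltjes transform of a probability measure on $[-1,1]$, it has
the exponential representation
\begin{equation}\label{xi}
R(z)=\frac1{z+1}\exp\int_{-1}^1\frac{\xi(t)\,dt}{z-t},\qquad
\xi(t)=-\frac1\pi\arg R(t+i0)\in[0,1].
\end{equation}
From now on $\la\vp,\cdot\,\ra$ denotes the integral of $\vp$, and
$\tau=\rho_+-\rho_-$. Put $\tilde\vp(t)=(w-t)\vp(t)$. For $\vp(t)=1/(z-t)$, the
rules (\ref{X}) say that
\begin{align}
X_w\la\vp,\xi\ra&=R(w)\int\frac{\vp(t)\,\tau(dt)}{w-t},\label{Xxi}\\
\pm X_w\la\vp,\rho_\pm\ra&=\int\Big(\frac1{w-t}-R(w)\Big)\vp\,d\rho_\pm
-R(w)\iint\frac{\tilde\vp[t,t']\,\rho_\pm(dt)\rho_\pm(dt')}{(w-t)(w-t')}.\label{Xrho}
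\end{align}
The span of these $\vp$ is dense in $C^1[-1,1]$. So (\ref{Xxi}) extends to
continuous $\vp$, and (\ref{Xrho}) to $\vp\in C^1$. A {\it test function} is a
$C^1$ function of finitely many of these integrals, and $X_w$ acts on it by the
chain rule. Test functions are dense in $C({\cal X})$. A probability measure on
${\cal X}$, with expectation $\EE$, is called {\it invariant} if
$\EE\,X_w\Phi=0$ for all test functions $\Phi$ and all real $w>1$. By analyticity
this then holds for all $w\notin[-1,1]$.

\begin{stmt}{Proposition}
Let $K$ be a support. Suppose that an invariant measure satisfies
\begin{equation}\label{dom}
\EE\,\nu_z\le C\,\om_z\qquad\text{for all non-real }z,
\end{equation}
with a constant $C$. Then $\EE\,\nu_z=\om_z$, and the measure is the law of the
state constructed in (\ref{det})--(\ref{pq}).
\end{stmt}

\noindent
We first deduce the theorems from it.

\step{Proof of Theorem 2.}
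Let $s_N(V)$ be the state of the weight $e^{-NV}m$. The laws of $(V,s_N(V))$ are
tight and have a fixed first marginal. Pass to a convergent subsequence, and let
$\EE^V$ be the conditional law of the state given $V$ in the limit. We check that
it satisfies the hypotheses of the proposition with $K=K(V)$, for almost every
$V$.

Expand $X_w=\sum_{k\ge1}w^{-k-1}X^{(k)}$. For a test function $\Phi$, the
derivative of $\Phi(s_N(V+tx^k))$ in $t$ is $-NX^{(k)}\Phi$, and $X^{(k)}\Phi$ is
bounded and continuous. Let $\chi$ be bounded and continuous. The law of $V$,
weighted by $\chi$, is still continuous in total variation under shifts by
$tx^k$. If $\delta\to0$ and $N\delta\to\infty$, it follows that
\begin{equation}\label{inv}
\E\big[\chi\,X^{(k)}\Phi(s_N)\big]
=\E\Big[\chi\,\frac1\delta\int_0^\delta X^{(k)}\Phi\big(s_N(V+tx^k)\big)dt\Big]+o(1)
=O\Big(\frac1{N\delta}\Big)+o(1).
\end{equation}
Invariance can be checked on a countable family of test functions. Hence $\EE^V$
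is invariant for almost every $V$.

For (\ref{dom}) we use two facts from weighted potential theory
\cite[Chapters I and III]{SaT}. First, there is a constant $c_V$ such that
\[
F(V;z)=2\int\log|z-t|\,\mu_V(dt)+c_V
\]
is at most $V$ quasi-everywhere on $Y$, and at least $V$ on $K(V)$. Second, for
non-real $z$,
\[
F(V;z)=\lim_{N\to\infty}\frac1N\log\max_{\deg Q\le N}\frac{|Q(z)|^2}{\max_Y|Q|^2e^{-NV}} .
\]
Approximate $e^{-V/2}$ by a positive polynomial, and apply (\ref{BM}) to $Q$
times its $N$-th power. This shows that the denominator may be replaced by
$\int|Q|^2e^{-NV}dm$. The functions competing in (\ref{D}) are $Q(x)/(z-x)$ with
$\deg Q\le N$ and $Q(z)=1$. Hence
\[
F_N(V;z):=-\frac1N\log D_N(z)\ \longrightarrow\ F(V;z).
\]
Moreover the derivative of $F_N$ in the direction $x^k$ is $\la x^k,\nu_z\ra$,
which is bounded by 1.

For any other potential $W$, and with $\om_z$ taken for $K(V)$, we have
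\begin{equation}\label{super}
F(W;z)\le F(V;z)+\la W-V,\om_z\ra .
\end{equation}
Indeed, $F(W;\cdot)-F(V;\cdot)$ is subharmonic and bounded above off $K(V)$. Its
upper limit at quasi-every point of $K(V)$ is at most $W-V$, by upper
semicontinuity for the first term and the continuity principle for the second.
So (\ref{super}) is the extended maximum principle
\cite[Theorems 3.1.3 and 3.6.9]{Ra}.

By (\ref{super}), the function $t\mapsto F(V+tx^k;z)$ is concave, and its
one-sided derivatives at $0$ satisfy $F'_+\le\la x^k,\om_z\ra\le F'_-$. Averaging
over shifts as in (\ref{inv}) gives
\[
\E\big[\chi\,\la x^k,\nu_z\ra\big]
=\E\Big[\chi\,\frac{F_N(V+tx^k;z)-F_N(V;z)}t\Big]+o(1)\qquad(t\to0),
\]
uniformly in $N$. Let $N\to\infty$, and then let $t\to0$ from either side. We
find $\EE^V\la x^k,\nu_z\ra=F'_+=F'_-$ for almost every $V$. Taking all $k$ and a
countable dense set of $z$ gives $\EE^V\nu_z=\om_z$, and by continuity this holds
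for all non-real $z$.

The proposition now identifies every subsequential limit. This proves the
convergence for continuous $\chi$, and approximation in $L^1$ gives it for
measurable $\chi$. Applying the argument to the example (\ref{example}) shows,
for every support $K$, that the law (\ref{det}) exists, is invariant, and
satisfies $\EE_K\nu_z=\om_z$. \hfill$\Box$

\step{Proof of Theorem 3.}
Take the mean of (\ref{Lambda}) and apply $\partial_z$. Since $A(\bar z,w)$ is
antiholomorphic in $z$, comparison with the mean of (\ref{GA}) gives
$\EE_KG(z,w)=-\partial_z\int\om_z(dt)/(w-t)$. Now apply $-2\partial_z\partial_w$
to the standard formula
\begin{equation}\label{bal}
\int\log|w-t|\,\om_z(dt)=\log|w-z|+g(z,w)-g(z,\infty)
\end{equation}
to obtain (\ref{mean}). For $n\ge3$ the correlator is $X_{z_n}$ applied to a test
function, so its mean is zero. \hfill$\Box$

\step{Proof of Theorem 4.}
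Let $M\to\infty$ and $N/M\to\infty$, and pass to a limit $(V,s,s')$ in law of
$(V,s_M,s_N)$. Let $\Phi_0$ be a strictly positive test function, and put
$\delta=(MN)^{-1/2}$. A shift of $V$ by $tx^k$ with $|t|\le\delta$ changes
$\Phi_0(s_M)$ by $O(M\delta)=o(1)$. So (\ref{inv}) holds with $\chi\,\Phi_0(s_M)$
in place of $\chi$.

Consequently the conditional law of $s'$ given $V$, reweighted by $\Phi_0(s)$, is
invariant. It satisfies (\ref{dom}) with $C=\max\Phi_0/\min\Phi_0$. By the
proposition the reweighting has no effect, so $s$ and $s'$ are independent given
$V$. Thus the bounded variables $Z_N=\Phi(G_N)-\EE_{K(V)}\Phi(G)$ satisfy
$\E Z_M\overline{Z_N}\to0$ as $M\to\infty$ and $N/M\to\infty$. For fixed $L$, the
pairs $M\le N\le T$ with $M\le L$ or $N\le LM$ contribute only $O_L(\log T)$ to
$\sum 1/(MN)$. Hence the logarithmic average of $Z_N$ tends to zero in $L^2$.
\hfill$\Box$

\subsection{Proof of the proposition}

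We use the following facts about the Dirichlet problem \cite[Chapter 4]{Ra}. The
irregular points of $K$ form a polar set. At a regular point $\zeta$ one has
$\om_z\to\delta_\zeta$ and $g(z,w)\to0$ as $z\to\zeta$. A bounded harmonic
function on $\Omega$ is determined by its limits at the regular points.

\step{Step 1: the points and the signs.}
By (\ref{dom}), almost surely all the measures $\nu_{in}$, $n\ge1$, are carried
by $K$. As $n\to\infty$ they converge to the measure whose Stieltjes transform is
$R$. So $R$ is analytic off $K$, has no zero outside the convex hull of $K$, and
is strictly decreasing on each gap. There is therefore a point
$x_j\in\overline{I_j}$ with $\xi=0$ on $(\alpha_j,x_j)$ and $\xi=1$ on
$(x_j,\beta_j)$.

Off $K$, the measure $\rho=\rho_++\rho_-$ consists of atoms at those $x_j$ which
lie in $I_j$. Their masses are
\begin{equation}\label{mass}
\rho_j=1/|R'(x_j)|\ge{\rm dist}(x_j,K)^2 .
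\end{equation}
If both $\rho_+$ and $\rho_-$ had an atom at $x_j\in I_j$, then
\[
\Big(-\frac{1_{\{x_j\}}}{\rho_-(\{x_j\})},\ 0,\ \frac{1_{\{x_j\}}}{\rho_+(\{x_j\})}\Big)
\]
would be an eigenvector of $J$ with eigenvalue $x_j$. It is not orthogonal to
$v_z$, so $\nu_z$ would have mass outside $K$. Hence the atom belongs to just one
of the two measures, which defines the sign $\sg_j$. We put $\sg_j=0$ when $x_j$
is an endpoint of the gap.

\step{Step 2: separating the variables.}
Consider the functions
\begin{equation}\label{prod}
\Phi=e^{\la\vp,\xi\ra}\prod_{i\in S}\chi_i(x_i)\,1_{\{\sg_i=\ep_i\}},
\end{equation}
where $\vp$ is continuous on $\R$, $S$ is finite, $\chi_i\in C_c^\infty(I_i)$ and
$\ep_i=\pm$.

Each of them agrees almost surely with a test function. First,
$\chi_i(x_i)=-\la\chi_i',\xi\ra$. Next, take $\tilde\chi_i\in C_c^\infty(I_i)$
equal to 1 on $\supp\chi_i$. When $x_i\in\supp\chi_i$, the number
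$\la\tilde\chi_i,\rho_{\ep_i}\ra$ is zero if $\sg_i\ne\ep_i$, and is bounded away
from zero by (\ref{mass}) if $\sg_i=\ep_i$. So the indicator can be replaced by a
smooth function of this number, whose derivative vanishes at all the values that
occur.

By (\ref{Xxi}) we then have, almost surely,
\[
X_w\Phi=R(w)\int\frac{\Phi^*(t)\,\tau(dt)}{w-t}.
\]
Here $\Phi^*$ is bounded and independent of $w$, and $\Phi^*(t)=\vp(t)\Phi$
outside the supports of the $\chi_i'$. Apply invariance to the test function
$\Phi/R(z)$ and then put $z=w$. This gives
\[
\EE\int\frac{\Phi^*(t)\,\tau(dt)}{w-t}=\EE\,\Phi\int\frac{\tau(dt)}{(w-t)^2}.
\]
The functions $1/(w-t)$ with $w>1$ span a dense subspace of $C^1[-1,1]$. So
$\EE\la\theta\Phi^*,\tau\ra=\EE\,\Phi\la\theta',\tau\ra$ for every
$\theta\in C^1(\R)$. In particular the signed measure $f=\EE[\Phi\tau]$ satisfies
\begin{equation}\label{ode}
f'=-\vp f\qquad\text{on }\R\setminus\bigcup_{i\in S}\supp\chi_i'
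\end{equation}
in the sense of distributions.

\step{Step 3: one gap, given the others.}
Let ${\cal F}_j$ be the $\sigma$-field generated by the restriction of $\xi$ to
the complement of $I_j$ and by the $\sg_i$ with $i\ne j$. We claim that for every
bounded ${\cal F}_j$-measurable $\Psi$ there is a constant $c$ with
\begin{equation}\label{flat}
\EE[\Psi\rho_+(dt)]=\EE[\Psi\rho_-(dt)]=c\,dt\qquad\text{on }I_j .
\end{equation}
By the monotone class theorem we may take $\Psi$ of the form (\ref{prod}), with
$j\notin S$ and $\vp=0$ on $I_j$.

Apply (\ref{ode}) to $\Psi\chi_j(x_j)1_{\{\sg_j=\pm\}}$, where $\chi_j=1$ on an
arbitrary compact subinterval of $I_j$. This shows that both measures in
(\ref{flat}) have constant densities. To compare the two constants, apply
(\ref{ode}) to $\Psi$ itself. Let $O$ be the component of
$\R\setminus\bigcup_{i\in S}\supp\chi_i$ which contains $I_j$. On $O$, the
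measure $f=\EE[\Psi\tau]$ is a multiple of $\exp(-\int\vp)\,dt$. But $f$ vanishes
outside $[-1,1]$ and on each set $I_i\setminus\supp\chi_i$ with $i\in S$, and $O$
meets one of these open sets. So $f=0$ on $O$, which proves (\ref{flat}).

When $x_j\in I_j$, the mass $\rho_j$ is a positive function of $x_j$ and of
${\cal F}_j$-measurable data. Thus (\ref{flat}) implies that the law of
$(\xi,\sg)$ is unchanged when $\sg_j$ is reversed. Given $\xi$, the non-zero
signs are therefore independent and fair.

\step{Step 4: a harmonic function.}
Fix $w>1$ and a finite set $S$ of gaps. Let $\Psi=\prod_{j\in S}\psi_j(x_j)$,
where $\psi_j$ is smooth on $\overline{I_j}$ and constant near each end. This is
almost surely a test function, since
$\psi_j(x_j)=\psi_j(\beta_j)-\la\psi_j',\xi\ra$. Put $\psi_j=1$ for $j\notin S$.
For non-real $z$ let
\[
U(z)=\EE\big[\Psi\,(A(z,w)+A(\bar z,w))\big]
=\EE\Big[\Psi R(w)\Big(1+2\,{\rm Re}\int\frac{\rho_+(dt)}{(w-t)(z-t)}\Big)\Big].
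\]
This function is locally integrable in the plane. By (\ref{xi}), the ratio
$R(w)/(w-x_j)$ is ${\cal F}_j$-measurable. So (\ref{flat}) provides constants
$c_j=c_j(w)$ with
\[
\EE\Big[\Psi\,\frac{R(w)}{w-t}\,\rho_+(dt)\Big]=c_j\,\psi_j(t)\,dt\qquad\text{on }I_j .
\]
Let $\kappa\in C_c^\infty(\C)$ be locally constant near $K$, and let $\kappa'$ be
its derivative along the real axis. We have
$\int\Delta\kappa(z)\,{\rm Re}\,(z-t)^{-1}d^2z=-2\pi\kappa'(t)$, and so
\begin{equation}\label{lap}
\int U\,\Delta\kappa\;d^2z=-4\pi\sum_jc_j\int_{I_j}\psi_j\,\kappa'\,dx .
\end{equation}
Only finitely many terms are non-zero. Taking $\kappa$ supported off $K$ and
using Weyl's lemma, we see that
\begin{equation}\label{H}
H(z)=U(z)+2\sum_{j\in S}c_j\int_{I_j}g(z,x)\,\psi_j'(x)\,dx
\end{equation}
extends to a harmonic function on $\C\setminus K$. It is bounded near infinity,
so it is harmonic on $\Omega$.

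The Green potential in (\ref{H}) is bounded and tends to zero at regular points.
The boundary behaviour of $U$ comes from applying invariance to $\Psi\Lambda_z$.
By (\ref{Lambda}) this gives
\begin{equation}\label{bdry}
U(z)=\EE\Big[\Psi\int\frac{\nu_z(dt)}{w-t}\Big]+\EE\big[\Lambda_z\,X_w\Psi\big].
\end{equation}
The first term is bounded. By (\ref{dom}) it tends to $\EE\Psi/(w-\zeta)$ at each
regular point $\zeta$. For $\Psi=1$ the second term is absent, and we conclude
that $U(z)=\int\om_z(dt)/(w-t)$. Since $w>1$ is arbitrary, $\EE\,\nu_z=\om_z$.

\step{Step 5: the state on $K$.}
By invariance and the last line of (\ref{X}), the quantities $R(w)p[w,z]$ and
$R(w)q[w,z]$ have the same mean. Hence
\[
2\,\EE A(z,w)=\EE\,R(w)\big(1-p[w,z]-q[w,z]\big)=\EE\,\frac{1-R(w)/R(z)}{w-z}.
\]
Insert this in the mean of (\ref{Lambda}), and continue analytically in $w$ to
$w=z=x+iy$, $y>0$. The result is
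\begin{equation}\label{kotani}
\EE\Big[1-\frac{R(z)}{\overline{R(z)}}\Big]-2iy\,\EE\frac{R'(z)}{R(z)}
=4iy\int\frac{\om_z(dt)}{z-t}.
\end{equation}

Let $y\downarrow0$. If $x$ is a Lebesgue density point of $K$, then Brownian
motion from $z$ first meets $\R$ in $K$ with probability tending to one. So
$\om_z$ differs from the Poisson kernel by $o(1)$ in total variation, and the
right side of (\ref{kotani}) tends to $2$. By (\ref{xi}), the second term on the
left tends to zero at the Lebesgue points of $\EE\,\xi$ in $(-1,1)$. Thus
$\EE\,e^{-2\pi i\xi(x)}=-1$ for almost every $x\in K$. By Fubini's theorem,
almost surely $\xi=\frac12$ almost everywhere on $K$. So $R$ is given by
(\ref{R}).

Now let $\Phi$ be any test function, and apply invariance to $\Phi\la\vp,\xi\ra$:
\[
\EE\Big[\Phi\,R(w)\int\frac{\vp(t)\,\tau(dt)}{w-t}\Big]=-\EE\big[\la\vp,\xi\ra\,X_w\Phi\big].
\]
As functions of $\vp$, both sides are finite measures. So the identity extends
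from continuous to bounded Borel $\vp$. If $\vp$ vanishes off $K$, then
$\la\vp,\xi\ra$ is deterministic and the right side is zero. Since $\Phi$ is
arbitrary and $R(w)>0$, the integral on the left vanishes almost surely.
Countably many choices of $\vp$ give $\tau|_K=0$ almost surely.

The state is therefore the function of the points $x_j$ and the signs $\sg_j$
described in Section 1. Only (\ref{det}) remains to be proved.

\step{Step 6: the determinant.}
We return to the second term in (\ref{bdry}). By (\ref{Xxi}),
$X_w\Psi=\sum_{j\in S}\sg_jB_j$, where $B_j$ is a bounded function of $\xi$ which
vanishes unless $x_j\in\supp\psi_j'$. By Steps 3 and 5, reversing $\sg_j$
preserves the law of the state. Changing $\sg_j$ from $-$ to $+$ adds
$\rho_j|z-x_j|^{-2}$ to $e^{\Lambda_z}$. Hence
\[
\EE\big[\Lambda_z\sg_jB_j\big]
=\EE\Big[1_{\{\sg_j=-\}}\,B_j\,\log\Big(1+\frac{\rho_j\,e^{-\Lambda_z}}{|z-x_j|^2}\Big)\Big].
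\]
When $\sg_j=-$ we have $\rho_j\le\rho_-(\R)$. So for $z$ in a small neighbourhood
of $K$, the inequality (\ref{moment}) bounds this expression by a constant times
$\int|t-z|^2\om_z(dt)$. This is bounded, and tends to zero at regular points.

It follows that $H$ is bounded on $\Omega$, with limit $\EE\Psi/(w-\zeta)$ at
each regular point $\zeta$. Therefore
\begin{equation}\label{Hsol}
H(z)=\EE\Psi\int\frac{\om_z(dt)}{w-t}.
\end{equation}

For $k\in S$, choose $\kappa\in C_c^\infty(\C)$ equal to 1 near
$K\cap[\beta_k,\infty)$ and to 0 near the rest of $K$. Green's formula gives
\[
\int g(z,x)\,\Delta\kappa(z)\,d^2z=2\pi\big(\om_k(x)-\kappa(x)\big),\qquad x\in\Omega .
\]
Integrate (\ref{Hsol}) against $\Delta\kappa$. By (\ref{bal}), the right side
gives $2\pi\,\om_k'(w)\,\EE\Psi$. On the left we use (\ref{lap}) and (\ref{H}).
The gaps outside $S$ do not contribute, because $\kappa$ has equal values at
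their two ends. We obtain
\begin{equation}\label{linear}
\om_k'(w)\,\EE\Psi=-2\sum_{j\in S}M_{kj}\,c_j(w),\qquad
M_{kj}=\int_{\overline{I_j}}\psi_j\,d\om_k ,
\end{equation}
for all $k\in S$ and $w>1$.

The functions $\om_k'$ are linearly independent on $(1,\infty)$. Indeed, a
combination of the $\om_k$ which is constant there is constant on $\Omega$, being
harmonic and symmetric under conjugation. Its boundary values then force all the
coefficients to vanish, since $K$ is a support. So (\ref{linear}) shows that
\begin{equation}\label{zero}
\det M=0\quad\Longrightarrow\quad\EE\Psi=0 .
\end{equation}

Number the gaps in $S$ as $1,\dots,n$. Both $\det M$ and $\EE\Psi$ are
multilinear in $\psi_1,\dots,\psi_n$, and both equal 1 when all $\psi_j=1$.
Suppose that they agree whenever $\psi_l=\dots=\psi_n=1$. Take
$\psi_1,\dots,\psi_{l-1}$ for which this common value is non-zero, and take any
$\psi_l$. There is a constant $c$ such that $\det M$ vanishes at
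$(\psi_1,\dots,\psi_{l-1},\psi_l-c,1,\dots,1)$. By (\ref{zero}) so does
$\EE\Psi$. Hence the two forms agree at $(\psi_1,\dots,\psi_l,1,\dots,1)$.

The restriction on $\psi_1,\dots,\psi_{l-1}$ is removed by continuity, since the
common value is a non-zero polynomial along the segment joining them to
$(1,\dots,1)$. By induction on $l$ we get $\EE\Psi=\det M$. Approximating
$\psi_j'$ in $L^1$ gives (\ref{det}) for all $\psi_j\in C^1$. \hfill$\Box$

\section{Comments}

The compactness of $Y$ is only a convenience. Take Lebesgue measure on $\R$ and a
continuous potential with $V(x)/\log|x|\to\infty$. The probability of an
eigenvalue outside a large enough interval is exponentially small in $N$
\cite{Jo}, so truncation changes (\ref{corr}) by $o(1)$. Theorems 2 and 4
therefore hold on the whole line for such random potentials, provided that their
restriction to each interval $[-L,L]$ is diffuse.

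Several ingredients are classical. The fields $X_w$ generate the Toda hierarchy,
and (\ref{Xxi}) contains Dubrovin's equations for the points $x_j$ \cite{Du,Te}.
The first half of Step 5 is an argument in the manner of Kotani \cite{Ko}.
Kr\"uger \cite{Kr} applied Kotani theory to orthogonal polynomials by averaging
over the degree. Differentiating leading order asymptotics in the potential is a
familiar device, see \cite{BBW}. To our knowledge the proposition is new. It
characterizes a Toda invariant measure without an Abel map, and this is why
Widom's condition is not needed.

The theorems say nothing about one prescribed potential, and in general they
cannot. For a regular even potential with two cuts, the variance of $\tr\phi$ has
only the two limit points $(a\pm b)^2/4$ \cite{DKMVZ,Pa}, so its distribution in
$N$ is not the universal one. In particular we do not settle the conjectures of
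\cite{Ma,KS} on almost periodicity for the Cantor measure with $V=0$. It would be
interesting to know whether that sequence of states is distributed according to
(\ref{det}) for the squared variable, which removes the reflection symmetry. We
have also not treated the $1/N$ corrections or the other Dyson indices.

\end{document}
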